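# A 0.85-Approximation for Reputation-Aware Task Assignment in Crowd Work Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how to assign binary tasks to crowd workers of known reliability, under load and budget constraints, so as to maximize the mutual information between solutions and answers. Tarable, Nordio, Leonardi and Ajmone Marsan showed that this is a submodular problem over a matroid. Hence a greedy rule achieves 1/2 of the optimum, and heavier general-purpose methods achieve 1 − 1/e ≈ 0.632. We prove that: i) a deterministic polynomial-time algorithm achieves 0.85 of the optimum, for any number of worker classes and any error probabilities; ii) one linear program and one network flow suffice for this; iii) achieving 0.974 of the optimum is NP-hard.

## I. Introduction

In a microtask platform, a requester gives each question to several unreliable workers and combines their answers. Skills vary from task to task, each worker accepts a limited load, and every answer must be paid for. A requester who has estimates of the workers' error probabilities must therefore decide where each worker is most useful. We ask how close to the optimum this decision can be brought in polynomial time.

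### A. Previous work

When workers are indistinguishable a priori, random regular assignments are order-optimal [1]. Assignment with reputation information was formalized by Tarable et al. [2]. They proved that the feasible allocations form a matroid and that mutual information is submodular, which gives the greedy rule a ratio of 1/2 [3]. They also observed that 1 − 1/e is attainable at a much higher cost. Their NP-hardness argument concerns general monotone objectives, and so does not settle the case of mutual information.

To our knowledge, 1 − 1/e [4] is still the best guarantee for this problem. Later general results do not give a comparable improvement:

- Curvature bounds [5] do not help, since the curvature here can equal 1.
- For submodular welfare with demand queries, Feige and Vondrák [6] went slightly beyond 1 − 1/e, and Wu and Liu [7] recently reached 0.64443.
- Better ratios are known for budget-additive valuations [8] and for concave functions of a sum [9]. The mutual information of noisy answers is not of either form.

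We build on several known ideas. The rounding is a version of that of Shmoys and Tardos [10], whose possible outcomes are comparable up to one item. Feng and Li [11] exploit the same property for Nash welfare. Bounding a concave valuation by tangents is standard, see [9]. Our channel comparisons come from information combining [12], [13]. The hardness proof adapts the reduction of Chakrabarty and Goel [8] from Håstad's theorem [14].

### B. Our contribution

We give each answer an explicit *size*, and bound the information in any set of answers from above and below by functions of its total size. From these bounds we derive thirteen linear inequalities, valid for every task, which survive rounding with little loss. The consequences are:

- the approximation ratio rises from 1 − 1/e to 0.85 (Theorem 4.3);
- the running time is polynomial in the number of classes, and the mutual information of several answers is never evaluated;
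- no polynomial-time algorithm reaches 0.974 unless P = NP (Proposition 3.1).

## II. System Assumptions

We use the model of [2]. There are $T$ tasks, with independent uniform solutions $\tau_t\in\{\pm1\}$, and $W$ workers. If worker $w$ is given task $t$, the answer is wrong with a known rational probability $p_{tw}\in[0,1/2]$, independently of everything else. The answer is thus the output of a binary symmetric channel (BSC) of capacity
$$u_{tw}=1-H_b(p_{tw}),$$
where $H_b$ is the binary entropy in bits. In [2], workers with equal error probabilities form a class. We allow any number of classes, up to one per worker.

An *allocation* is a set $\mathcal G$ of pairs $(t,w)$. It is *feasible* if $|\mathcal G|\le C$ and each worker $w$ occurs in at most $r_w$ pairs. Here $C$ and the $r_w$ are positive integers.

## III. Problem Formulation

### A. Optimal allocation

For a finite set $S$ of answers to one task, let $f(S)$ be the mutual information between these answers and the solution. If $S_t$ is the set of answers that $\mathcal G$ provides for task $t$, the objective (called $\Phi_3$ in [2]) is
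$$\Phi(\mathcal G)=\sum_{t=1}^T f(S_t).$$
We write OPT for its maximum over feasible allocations.

**Proposition 3.1 (Computational complexity).** *Unless P = NP, no polynomial-time algorithm always finds a feasible allocation with $\Phi\ge0.974\,\mathrm{OPT}$. This holds even if all $r_w=1$, $C=W$, and each instance uses only three error probabilities $0$, $p$ and $1/2$.*

The proof is in Appendix D.

### B. Bounds on the mutual information

Let $L=\ln4$ and $u^*=1/(0.81L)$. The *size* of an answer of capacity $u$ is
$$\sigma(u)=\frac1{0.62L}\ln\frac{1-0.19Lu}{1-0.81Lu}\quad\text{for }u<u^*,$$
and $\sigma(u)=\infty$ for $u\ge u^*$. On $[0,u^*)$ this function is increasing and convex. Its inverse
$$\Gamma(s)=\frac{1-4^{-0.62s}}{L\,(0.81-0.19\cdot4^{-0.62s})},\qquad \Gamma(\infty)=u^*,$$
is increasing and concave. For a set $S$ of answers with capacities $u_i$, put $\sigma(S)=\sum_{i\in S}\sigma(u_i)$.

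**Proposition 3.2.** *Every set $S$ of answers satisfies*
$$f(S)\ge\Gamma(\sigma(S)),\tag{1}$$
$$f(S)\ge u_i+f(S\setminus\{i\})\,(1-u_i)^{1.4}\quad\text{for each }i\in S,\tag{2}$$
$$f(S)\le1-\prod_{i\in S}(1-u_i)\le1-e^{-\sigma(S)},\tag{3}$$
$$f(S)\le1-0.921\,e^{-0.83\,\sigma(S)}.\tag{4}$$

The proof is in Appendix A.

## IV. Allocation Strategy

### A. Linear upper bounds

For $\lambda\ge0$ and $h\in[0,1]$, define
$$M_\lambda(h)=\inf_{y\ge0}\,(he^{-y}+\lambda y)=\begin{cases}h,&h\le\lambda,\\ \lambda\,(1+\ln(h/\lambda)),&h>\lambda,\end{cases}$$
with $M_0\equiv0$. Table I lists thirteen nodes $m_j$ and slopes $\lambda_j$. With each we associate a constant and a *price* function:
$$c_j=1-\max\{M_{\lambda_j}(1),\,M_{\lambda_j/0.83}(0.921)\},$$
$$\phi_j(u)=\min\{\lambda_j\sigma(u),\ 1-M_{\lambda_j}(1-u)-c_j\}.\tag{5}$$
We take $0\cdot\infty=0$, so that $c_{12}=1$ and $\phi_{12}\equiv0$. Write $\phi_j(S)=\sum_{i\in S}\phi_j(u_i)$.

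**Table I. Nodes and slopes**

| $j$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $m_j$ | 0 | .1 | .2 | .3 | .4 | .5 | .6 | .7 | .8 | 1 | 1.4 | 2.2 | 4 |
| $\lambda_j$ | 1 | .92 | .72 | .55 | .42 | .343 | .288 | .247 | .215 | .168 | .11 | .04 | 0 |

**Proposition 4.1 (Validity).** *For every $S$ and every $j$, $f(S)\le c_j+\phi_j(S)$.*

The proof is in Appendix B.

For a level $m\in[0,4]$, define $c^{(m)}$ and $\phi^{(m)}$ by interpolating $c_j$ and $\phi_j$ linearly between consecutive nodes. For $m\in[4,\infty]$, use $c_{12}$ and $\phi_{12}$. The bound at level $m$ is nearly attained by every set whose size is $m$ up to one answer.

**Proposition 4.2 (Near-tightness).** *Let $\rho=0.8501$ and $m\in[0,\infty]$. Suppose that $\sigma(S\setminus\{i\})\le m\le\sigma(S)$ for some $i\in S$, or that $S=\emptyset$ and $m=0$. Then*
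$$f(S)\ge\rho\,\big(c^{(m)}+\phi^{(m)}(S)\big).$$

The proof is in Appendix C.

### B. Task assignment by rounding

Let $\mathcal P$ be the set of $x\in[0,1]^{T\times W}$ such that $\sum_tx_{tw}\le r_w$ for all $w$ and $\sum_{t,w}x_{tw}\le C$. Its integer points are the feasible allocations.

**Step 1.** Find $(x,z)$ maximizing $\sum_tz_t$ subject to $x\in\mathcal P$ and
$$z_t\le c_j+\sum_w\phi_j(u_{tw})\,x_{tw}\quad\text{for all }t\text{ and }j=0,\dots,12.\tag{6}$$

**Step 2.** For each task $t$, list the workers as $w_1,\dots,w_W$ in order of nonincreasing $u_{tw}$. This order depends on $t$. Let $X_{ti}=\sum_{l\le i}x_{tw_l}$. For $k=1,\dots,\lfloor X_{tW}\rfloor$, let $b_k$ be the first position $i$ with $X_{ti}\ge k$. The *level* of the task is
$$\mu_t=\sum_k\sigma(u_{tw_{b_k}}).$$

**Step 3.** Output an integer point $g\in\mathcal P$ that maximizes $\sum_{t,w}\phi^{(\mu_t)}(u_{tw})\,g_{tw}$ subject to
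$$\lfloor X_{ti}\rfloor\le\sum_{l\le i}g_{tw_l}\le\lceil X_{ti}\rceil\quad\text{for all }t,i.\tag{7}$$

Step 3 is a maximum-weight flow problem. Flow passes through a budget arc, a worker arc and a unit-capacity arc for $(t,w)$. It then joins a path for task $t$, whose arcs carry the prefix sums in (7). All arc bounds are integers, so the polytope is integral. It is nonempty because it contains $x$.

### C. Performance guarantee

**Theorem 4.3.** *The algorithm runs in deterministic polynomial time and returns a feasible allocation $\mathcal G$ with*
$$\Phi(\mathcal G)\ge0.85\,\mathrm{OPT}.$$

*Proof.* Fix $t$, and let $i_1<i_2<\cdots$ be the positions selected by $g$ in the list of task $t$.

The lower bound in (7) shows that $i_k$ exists and $i_k\le b_k$ whenever $b_k$ exists. Hence $\sigma(S_t)\ge\mu_t$. If $i_{k+1}$ exists, the upper bound gives $X_{t,i_{k+1}}>k$, so $b_k$ exists and $b_k\le i_{k+1}$. Hence removing the best answer from a nonempty $S_t$ leaves size at most $\mu_t$.

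Proposition 4.2 therefore applies to every task, and
$$\frac{\Phi(\mathcal G)}\rho\ge\sum_t\Big(c^{(\mu_t)}+\sum_w\phi^{(\mu_t)}(u_{tw})g_{tw}\Big)\ge\sum_t\Big(c^{(\mu_t)}+\sum_w\phi^{(\mu_t)}(u_{tw})x_{tw}\Big)\ge\sum_tz_t\ge\mathrm{OPT}.$$
The second inequality uses integrality in Step 3. The third takes convex combinations of the constraints (6). The last follows from Proposition 4.1, applied to an optimal allocation.

It remains to account for finite precision. Let $u_{\max}=\max u_{tw}\le\mathrm{OPT}$. If $u_{\max}=0$ there is nothing to prove. Otherwise $\log(1/u_{\max})$ is polynomial in the input length.

The prices are elementary functions, Lipschitz in $u$ and in $\min\{m,4\}$, and $\min\{\sigma(u),4\}$ is Lipschitz in $u$. So all coefficients in Steps 1 and 3 can be computed within $10^{-6}u_{\max}/(T(W+1))$ in polynomial time. The chain above then loses at most $4\cdot10^{-6}\,\mathrm{OPT}$, and $\rho(1-4\cdot10^{-6})>0.85$. ∎

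**Remark 1.** The analysis is task by task. Inserting weights in Steps 1 and 3 gives the same ratio for $\sum_tv_tf(S_t)$, for any weights $v_t\ge0$.

**Remark 2.** The greedy rule cannot beat 1/2. Take two tasks and two workers of unit load. The first worker is perfect on task 1 and almost perfect on task 2. The second is almost perfect on task 1 and useless on task 2. The greedy rule collects one bit, while the optimum is almost two.

## V. Concluding Remarks

Unless P = NP, the best polynomial-time ratio for mutual-information task assignment lies between 0.85 and 0.974. The gain over 1 − 1/e comes from two properties that submodularity does not capture: the workers for a task are ordered by quality, and their joint information is nearly determined by an additive size.

The exact threshold remains open. Our guarantee concerns mutual information, and a comparable result for the error-probability and max-min objectives of [2] would be of interest.

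## Appendix A. Proof of Proposition 3.2

### 1) Information combining

Let $F(u,v)$ be the joint information of two BSC answers with capacities $u,v$ and error probabilities $p,p'$:
$$F(u,v)=u+v-1+H_b\big(p(1-p')+p'(1-p)\big).$$
It is nondecreasing in each argument, by data processing. It is also convex in each argument. This is Mrs. Gerber's lemma [15], which states that the last term is a convex function of $H_b(p)$. Since $F(0,v)=v$ and $F(1,v)=1$, convexity gives $F(u,v)\le u+v-uv$.

A binary-input symmetric channel is equivalent to a random BSC whose parameter is revealed. Sets of answers and Gaussian observations are such channels. Averaging over the parameters and using Jensen's inequality gives the following known facts [12], [13]. For two conditionally independent symmetric observations with capacities $u,v$:

- their joint information lies between $F(u,v)$ and $u+v-uv$;
- replacing one of them by a BSC of the same capacity does not increase their joint information.

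The first inequality in (3) follows by induction. Put $\beta=0.81\cdot0.19=0.1539$. For $u<u^*$,
$$1/\sigma'(u)=1-Lu+\beta L^2u^2\le1-u,$$
because $\beta L^2<L-1$. Thus $\sigma(u)\ge-\ln(1-u)$ for all $u$, which completes (3).

### 2) The lower bounds

Let $\gamma_k=1/(k(2k-1))$ and $K(d)=\sum_{k\ge1}\gamma_kd^k$. Put $d=(1-2p)^2$ and $d'=(1-2p')^2$. The series for $H_b$ gives $a:=Lu=K(d)$ and $b:=Lv=K(d')$, and
$$LF(u,v)=a+\sum_k\gamma_kd'^k(1-d^k)\ge a+(1-d)\big(b+d(b-d')\big).\tag{8}$$
Here we used $1-d^k\ge1-d^2$ for $k\ge2$.

In particular, $F(u,v)\ge u+(1-d)v$. Topsøe's inequality [16] states that $H_b(p)\le(4p(1-p))^{1/\ln4}$. It gives $1-d\ge(1-u)^{\ln4}\ge(1-u)^{1.4}$, which proves (2).

Next we show that
$$K(d)-d\ge K(d)^2/6.\tag{9}$$
For $i+j=k$, Chebyshev's sum inequality gives
$$\frac{\gamma_i\gamma_j}{\gamma_k}=\frac{2k-1}{2k-2}\Big(\frac1i+\frac1j\Big)\Big(\frac1{2i-1}+\frac1{2j-1}\Big)\le\frac{2k-1}{k-1}(\gamma_i+\gamma_j).$$
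Also $\sum_{i\le n}\gamma_i\le3n/(2n+1)$, by induction on $n$. Hence $\sum_{i+j=k}\gamma_i\gamma_j\le6\gamma_k$, and (9) holds coefficient by coefficient.

We claim that size is superadditive:
$$\sigma(F(u,v))\ge\sigma(u)+\sigma(v).\tag{10}$$
This is clear if $\max\{u,v\}\ge u^*$. So assume $b\le a<1/0.81<1.24$. Put $y=1-a+a^2/6>0$ and $\varepsilon=1/6-\beta$. Direct substitution gives
$$L\,\Gamma(\sigma(u)+\sigma(v))=\frac{a+b-ab}{1-\beta ab}=a+b\,\frac{y-\varepsilon a^2}{1-\beta ab}.$$
By (9), $b-d'\ge b^2/6$ and $d\le a-a^2/6$. Since $(1-d)(1+db/6)$ decreases in $d$, (8) yields
$$LF(u,v)\ge a+by\big(1+ab(1-a/6)/6\big).$$
Now
$$\big(1+ab(1-a/6)/6\big)(1-\beta ab)=1-abR,\qquad R=\frac a{36}+\frac{\beta ab(1-a/6)}6-\varepsilon.$$
As $b\le a$, it suffices to prove $R\le\varepsilon/y$. We have
$$1+R/\varepsilon\le2.18a+2.01a^2(1-a/6),\qquad 1+1/y\ge2+a+\tfrac56a^2+\tfrac23a^3.$$
The second bound holds because $y\,(1+a+\frac56a^2+\frac23a^3)=1-\frac{19}{36}a^4+\frac19a^5\le1$. The second right-hand side exceeds the first by at least
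$$(1-a)^2(1+a)+1-0.18(a+a^2)>0.$$
This proves (10). By information combining, $\sigma$ of the capacity is superadditive for all symmetric observations, and (1) follows by induction.

### 3) The Gaussian upper bound

Let $J(s)=I(\tau;\sqrt s\,\tau+Z)$, with $Z$ standard normal. When independent Gaussian observations are combined, their parameters $s$ add. Superadditivity gives $\sigma(J(s))\ge n\,\sigma(J(s/n))$, and the right side tends to $s/L$ as $n\to\infty$. Thus $J(Ls)\ge\Gamma(s)$.

We may assume $\sigma(S)<\infty$. Replace the answers in $S$, one at a time, by Gaussian observations with parameters $L\sigma(u_i)$. These have capacities at least $u_i$, so the information never decreases. Hence
$$f(S)\le J(L\sigma(S)).\tag{11}$$

The I-MMSE identity [17] reads $LJ'(s)=\mathbb E\,\mathrm{sech}^2(s+\sqrt sZ)$. By a change of measure, this equals $e^{-s/2}\,\mathbb E\,\mathrm{sech}(\sqrt sZ)$. Insert $\mathrm{sech}\,x=\int_{\mathbb R}\frac{\cos\omega x}{2\cosh(\pi\omega/2)}\,d\omega$ and integrate from $s$ to $\infty$:
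$$1-J(s)=\frac1L\int_{\mathbb R}\frac{e^{-s(1+\omega^2)/2}}{(1+\omega^2)\cosh(\pi\omega/2)}\,d\omega.$$
So $1-J$ is log-convex and $J$ is concave. The tangent to $\ln(1-J)$ at $s=2$ gives
$$1-J(s)\ge\frac V{eL}\exp\Big(-\frac U{2V}(s-2)\Big),\tag{12}$$
with equality at $s=2$, where
$$U=\int_{\mathbb R}\frac{e^{-\omega^2}\,d\omega}{\cosh(\pi\omega/2)},\qquad V=\int_{\mathbb R}\frac{e^{-\omega^2}\,d\omega}{(1+\omega^2)\cosh(\pi\omega/2)}.$$

The trapezoidal rule with step $1/4$ gives $U=1.25595$ and $V=1.04967$, each within $5\cdot10^{-5}$. To justify the error bound, note that both integrands are analytic and decay in the strip $|\mathrm{Im}\,\omega|\le1/2$. Their absolute integrals along horizontal lines there are at most $e^{1/4}\sqrt\pi/(\frac34\cos\frac\pi4)<4.3$. By [18, Thm. 5.1], the error is at most $2\cdot4.3/(e^{4\pi}-1)<3.1\cdot10^{-5}$. The nodes with $|\omega|>3$ contribute less than $10^{-6}$.

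It follows that $LU/(2V)<0.83$ and $Ve^{U/V}/(eL)>0.921$. Now (11) and (12) give (4). ∎

## Appendix B. Proof of Proposition 4.1

Drop the index $j$. The case $\lambda=0$ is trivial. Otherwise, (3), (4) and the definition of $M_\lambda$ give $f(S)\le c+\lambda\sigma(S)$. This settles the case in which every answer attains the first term of the minimum in (5).

Suppose instead that some answer attains the second term. The function $B(y)=M_\lambda(1)-M_\lambda(e^{-y})$ vanishes at $0$ and has derivative $\min\{\lambda,e^{-y}\}$. It is therefore subadditive, and $B(y)\le\lambda y$.

Put $y_i=-\ln(1-u_i)\le\sigma(u_i)$ and $\delta=1-M_\lambda(1)-c\ge0$. The first term in (5) is at least $B(y_i)$, and the second equals $B(y_i)+\delta$. Hence
$$c+\phi(S)\ge c+\delta+B\Big(\sum_iy_i\Big)=1-M_\lambda\Big(\prod_i(1-u_i)\Big)\ge1-\prod_i(1-u_i)\ge f(S).\qquad∎$$

## Appendix C. Proof of Proposition 4.2

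We reduce the statement, by concavity, to finitely many inequalities at the nodes.

### 1) Inequalities at the nodes

Write $\Gamma_j=\Gamma(m_j)$ and $\Gamma_j^+=\Gamma(2m_j)$. For $j\ge1$ put $h_j=1-\Gamma_{j-1}$ and $h_j^+=1-\Gamma^+_{j-1}$, and let $h_0=h_0^+=1$. With $e_0=0$ and the numbers $e_j$ of Table II, define
$$N_j(h)=1-h+\Gamma_jh^{1.4}-\rho\big(1-M_{\lambda_j}(h)+e_j\big).$$
For $j\ge1$, the following five quantities are positive:
$$\begin{aligned}
\Delta_1&=\Gamma_j-\rho(c_j+e_j),\\
\Delta_2&=\Gamma_j^+-\rho(c_j+2e_j),\\
\Delta_3&=1-\rho-\rho e_j-\tfrac27(1-\rho)\Big(\frac{1-\rho}{1.4\,\Gamma_j}\Big)^{5/2},\\
\Delta_4&=N_j(h_j),\\
\Delta_5&=(1-\rho)\Gamma_j^+-\rho\big(h_j^+-M_{\lambda_j}(h_j^+)\big).
\end{aligned}$$
Each is a closed-form expression in the tabulated constants. For $j=0$, the quantities $\Delta_1,\Delta_2,\Delta_5$ vanish and $N_0(h)=(1-\rho)(1-h)$.

**Table II.** The $e_j$ are exact, and the next three columns are rounded. The last five columns are lower bounds, in units of $10^{-4}$.

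| $j$ | $e_j$ | $c_j$ | $\Gamma_j$ | $\Gamma_j^+$ | $\Delta_1$ | $\Delta_2$ | $\Delta_3$ | $\Delta_4$ | $\Delta_5$ |
|---|---|---|---|---|---|---|---|---|---|
| 1 | .1 | .00329 | .09346 | .17527 | 56 | 24 | 47 | 56 | 234 |
| 2 | .15 | .04348 | .17527 | .31078 | 107 | 187 | 98 | 216 | 406 |
| 3 | .1693 | .11920 | .24722 | .41726 | 19 | 280 | 6 | 269 | 496 |
| 4 | .1713 | .19093 | .31078 | .50200 | 28 | 484 | 12 | 256 | 538 |
| 5 | .1735 | .25557 | .36713 | .57014 | 23 | 578 | 4 | 262 | 624 |
| 6 | .1742 | .31429 | .41726 | .62536 | 19 | 619 | 3 | 264 | 711 |
| 7 | .174 | .36621 | .46199 | .67042 | 27 | 632 | 8 | 263 | 794 |
| 8 | .1744 | .41238 | .50200 | .70738 | 31 | 602 | 7 | 248 | 866 |
| 9 | .174 | .49091 | .57014 | .76301 | 48 | 498 | 13 | 168 | 876 |
| 10 | .168 | .61054 | .67042 | .82779 | 85 | 231 | 66 | 37 | 878 |
| 11 | .106 | .80963 | .78389 | .87494 | 55 | 64 | 594 | 16 | 683 |
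| 12 | .018 | 1 | .86849 | .88985 | 30 | 91 | 1343 | 201 | 270 |

We deduce that
$$N_j(h)\ge0\quad\text{for }0\le h\le h_j.\tag{13}$$
This is clear for $j=0$, so let $j\ge1$. For $h\le\lambda_j$,
$$N_j(h)=1-\rho-\rho e_j-\big((1-\rho)h-\Gamma_jh^{1.4}\big)\ge\Delta_3,$$
by maximizing the bracket over $h\ge0$.

For $\lambda_j<h\le h_j$, the second derivative of $N_j$ with respect to $\ln h$ is $-h+1.96\,\Gamma_jh^{1.4}$. It is negative, because $\Gamma_jh_j^{0.4}<0.51$ for all $j$ (the largest value is about $0.503$, at $j=11$). So $N_j$ is at least the smaller of its values at $\lambda_j$ and $h_j$, and both are positive.

### 2) Interpolation

If $m\ge4$, then (1) gives $f(S)\ge\Gamma(4)>\rho$, as required. The case $S=\emptyset$ is trivial, since $c_0=0$.

Otherwise write $m=(1-\theta)m_{j-1}+\theta m_j$ with $\theta\in[0,1]$. A bar will denote the same combination of the quantities at nodes $j-1$ and $j$. By (5),
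$$\bar\phi(u)\le\bar\lambda\sigma(u),\qquad\bar c+\bar\phi(u)\le1-\bar M(1-u),\tag{14}$$
where $\bar M=(1-\theta)M_{\lambda_{j-1}}+\theta M_{\lambda_j}$.

We also have $\bar\lambda m\le\bar e$. For $j=1$ this holds because $\bar\lambda\le1$ and $\bar e=m$. For $j\ge2$,
$$\bar\lambda m=\overline{\lambda m}+\theta(1-\theta)(\lambda_{j-1}-\lambda_j)(m_j-m_{j-1}),$$
and the tables show that $e_l\ge\lambda_lm_l+\frac14(\lambda_{j-1}-\lambda_j)(m_j-m_{j-1})$ for both $l=j-1$ and $l=j$.

Concavity gives $\Gamma(m)\ge\bar\Gamma$ and $\Gamma(2m)\ge\bar\Gamma^+$. So $\Delta_1,\Delta_2\ge0$ imply the next inequality at $s=m$ and $s=2m$, and concavity extends it to the interval:
$$\Gamma(s)\ge\rho(\bar c+\bar\lambda s)\quad\text{for }m\le s\le2m.\tag{15}$$

### 3) Completion of the proof

Put $u=u_i$, $h=1-u$ and $r=\sigma(S\setminus\{i\})\le m$.

If $\sigma(u)\le m$, then $m\le\sigma(S)\le2m$, and (1), (15) and (14) give the claim.

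Suppose now that $\sigma(u)>m$. By (2) and (1), $f(S)\ge u+\Gamma(r)h^{1.4}$. By (14), it suffices to show that
$$u+\Gamma(r)h^{1.4}-\rho\big(\bar c+\bar\phi(u)+\bar\lambda r\big)\ge0.\tag{16}$$
The left side is concave in $r$, so we check it at $r=m$ and at $r=0$.

*At $r=m$.* We have $h\le1-\Gamma(m)\le h_j\le h_{j-1}$. By (14), the left side of (16) is at least $(1-\theta)N_{j-1}(h)+\theta N_j(h)$. This is nonnegative by (13).

*At $r=0$, if $\sigma(u)\le2m$.* Apply (15) with $s=\sigma(u)$, and then (14).

*At $r=0$, if $\sigma(u)>2m$.* Here $u\ge\bar\Gamma^+$, and so $h\le h_j^+\le h_{j-1}^+$. The function $h-M_\lambda(h)$ is nondecreasing in $h$. Hence $\Delta_5\ge0$ gives
$$\rho\big(h-\bar M(h)\big)\le(1-\rho)\bar\Gamma^+\le(1-\rho)u.$$
This says $u\ge\rho(1-\bar M(h))$, and (14) yields (16). ∎

## Appendix D. Proof of Proposition 3.1

Håstad [14] proved the following for systems of linear equations modulo 2 with three variables per equation. For every $\eta>0$, it is NP-hard to distinguish whether a fraction at least $1-\eta$, or at most $1/2+\eta$, of the equations can be satisfied.

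We first regularize the system by a standard device (cf. [19]). Replace each variable $x$ that occurs $d_x$ times by $d_x$ copies. Replace each equation on $x,y,z$ by its $d_xd_yd_z$ versions on copies, each of weight $1/(d_xd_yd_z)$. The optimal fraction is unchanged, as one sees by choosing a random copy of each variable. The new system has $n$ variables, each of weighted degree 1, and $E$ equations of total weight $n/3$.

**Construction.** Let $Q$ be a large even integer with $Q^2\ge2E/\sqrt\eta$. Put $N=Q^2/2$ and $p=(1-1/Q)/2$.

- For each variable $x$, create tasks $(x,0)$ and $(x,1)$, and one worker who is perfect on both.
- For each equation of weight $\omega$ and each of its four satisfying assignments $\alpha$, create $3\lfloor N\omega\rfloor$ *weak* workers. They have error probability $p$ on the three tasks $(x,\alpha_x)$, where $x$ ranges over the variables of the equation.

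All other error probabilities are $1/2$, all loads are 1, and $C=W$.

Let $\psi(k)$ be the information in $k$ weak answers. One weak answer has capacity $J((1+o(1))/Q^2)$ as $Q\to\infty$. The replacement argument of Appendix A thus gives $\psi(k)\le J((1+o(1))k/Q^2)$, uniformly in $k$. For fixed $s$ we also have $\psi(\lfloor sQ^2\rfloor)\ge J(s)-o(1)$. This follows from the central limit theorem for the sum of the answers, together with lower semicontinuity of mutual information.

**Completeness.** Suppose that an assignment $\xi$ satisfies a fraction $1-\eta$ of the weight. Give the perfect worker of $x$ the task $(x,1-\xi_x)$.

In a satisfied equation, one satisfying assignment agrees with $\xi$ on all three variables. The other three each agree with it on one variable, a different one in each case. So each of the three tasks $(x,\xi_x)$ can receive $4\lfloor N\omega\rfloor$ weak workers from this equation.

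All but $\sqrt\eta\,n$ variables meet violated weight at most $\sqrt\eta$. Their tasks receive at least $4N(1-\sqrt\eta)-4E\ge(2-4\sqrt\eta)Q^2$ weak workers. Hence
$$\mathrm{OPT}/n\ge1+(1-\sqrt\eta)\,J(2-4\sqrt\eta)-o(1).$$

**Soundness.** Given any feasible allocation, choose $\xi_x$ so that the perfect worker of $x$ does not serve $(x,\xi_x)$. The other $n$ tasks contribute at most $n$ bits.

A satisfied equation supplies at most $12N\omega$ informative answers to the tasks $(x,\xi_x)$. A violated equation supplies at most $9N\omega$, because one of its satisfying assignments is the complement of $\xi$. If $\xi$ satisfies a fraction at most $1/2+\eta$, the total is at most $nQ^2(7/4+\eta/2)$. By concavity of $J$,
$$\Phi/n\le1+J(7/4+\eta/2)+o(1).$$

**The gap.** By (12), $1-J(2)>0.27853$ and $1-J(7/4)\ge1.1613\,(1-J(2))$. Therefore
$$\frac{1+J(7/4)}{1+J(2)}<0.974.$$
Fix $\eta$ small enough, and take $Q$ large enough but polynomial in the size of the system. If the system is $(1-\eta)$-satisfiable, any 0.974-approximate allocation then yields an assignment $\xi$ that satisfies more than a fraction $1/2+\eta$ of the weight. This distinguishes Håstad's two cases in polynomial time. ∎

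## References

[1] D. R. Karger, S. Oh, D. Shah, "Budget-optimal task allocation for reliable crowdsourcing systems," *Oper. Res.*, 2014.

[2] A. Tarable, A. Nordio, E. Leonardi, M. Ajmone Marsan, "The importance of worker reputation information in microtask-based crowd work systems," arXiv:1605.08261, 2016. Preliminary version: arXiv:1411.7960.

[3] M. L. Fisher, G. L. Nemhauser, L. A. Wolsey, "An analysis of approximations for maximizing submodular set functions II," *Math. Program. Study*, 1978.

[4] G. Calinescu, C. Chekuri, M. Pál, J. Vondrák, "Maximizing a monotone submodular function subject to a matroid constraint," *SIAM J. Comput.*, 2011.

[5] M. Sviridenko, J. Vondrák, J. Ward, "Optimal approximation for submodular and supermodular optimization with bounded curvature," *Math. Oper. Res.*, 2017.

[6] U. Feige, J. Vondrák, "The submodular welfare problem with demand queries," *Theory Comput.*, 2010.

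[7] F. Wu, Z. Liu, "An improved algorithm for the submodular welfare problem with demand queries," arXiv:2612.30915, 2026.

[8] D. Chakrabarty, G. Goel, "On the approximability of budgeted allocations and improved lower bounds for submodular welfare maximization and GAP," *SIAM J. Comput.*, 2010.

[9] N. Kell, K. Sun, "Approximations for allocating indivisible items with concave-additive valuations," arXiv:2109.00081.

[10] D. B. Shmoys, É. Tardos, "An approximation algorithm for the generalized assignment problem," *Math. Program.*, 1993.

[11] Y. Feng, S. Li, "A note on approximating weighted Nash social welfare with additive valuations," ICALP 2024, arXiv:2404.15607.

[12] I. Land, S. Huettinger, P. A. Hoeher, J. Huber, "Bounds on information combining," *IEEE Trans. Inf. Theory*, 2005.

[13] I. Sutskover, S. Shamai, J. Ziv, "Extremes of information combining," *IEEE Trans. Inf. Theory*, 2005.

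[14] J. Håstad, "Some optimal inapproximability results," *J. ACM*, 2001.

[15] A. D. Wyner, J. Ziv, "A theorem on the entropy of certain binary sequences and applications: Part I," *IEEE Trans. Inf. Theory*, 1973.

[16] F. Topsøe, "Bounds for entropy and divergence for distributions over a two-element set," *J. Inequal. Pure Appl. Math.* 2(2), Art. 25, 2001.

[17] D. Guo, S. Shamai, S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.

[18] L. N. Trefethen, J. A. C. Weideman, "The exponentially convergent trapezoidal rule," *SIAM Rev.*, 2014.

[19] L. Trevisan, "Non-approximability results for optimization problems on bounded degree instances," STOC 2001.
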